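# Commuting Levels and Fractional Depth in Pitman–Yor Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bassetti and Ladelli expressed the Exchangeable Partition Probability Function (EPPF) of a mixture of species sampling sequences as a product of two latent EPPFs. We determine how far this product can be extended when one factor is the Pitman–Yor EPPF $D$, with $0\le\sigma<1$ and $\theta>-\sigma$. The powers of $D$ describe hierarchies with identical levels. They have a canonical extension $D^t$ to real depths, which on any fixed sample is a probability for all large $t$. We prove that, if $\theta\neq0$, then $D^t$ is an EPPF only for integer $t$. In particular, neither the Dirichlet process nor any of these Pitman–Yor processes with $\theta\ne0$ is a hierarchy of two or more identical species sampling levels, whatever their weights. We also find all the EPPFs that commute with $D$. They are the hierarchies of random integer depth if $\theta\ne0$, and the mixtures of normalized stable and trivial EPPFs if $\theta=0$.

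**Keywords:** species sampling models; exchangeable random partitions; hierarchical Pitman–Yor process; coagulation; fractional powers

## 1. Introduction

Hierarchical nonparametric priors use one discrete random probability as the base measure of another [1–3]. Write $SSrp(Q,H)$ for the law of the species sampling random probability with base measure $H$ and weights corresponding to the EPPF $Q$. A model with two levels and a diffuse $H$ has the form

$$\xi_n\mid P_1,P_0\overset{i.i.d.}{\sim}P_1,\qquad P_1\mid P_0\sim SSrp(Q,P_0),\qquad P_0\sim SSrp(R,H).\tag{1}$$

Bassetti and Ladelli [4] treat (1) as a mixture of species sampling sequences. By their Propositions 3 and 4, the partition induced by $(\xi_n)$ arises by merging the blocks of a partition with EPPF $Q$ according to an independent partition with EPPF $R$. They compute its EPPF, which we denote by $QR$. A hierarchy of $m$ levels, all equal to $Q$, thus has EPPF $Q^m$.

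One may ask for two improvements of this calculus. Can the depth $m$ be made continuous? When can two levels be exchanged? For the normalized stable process both are possible, because the Pitman–Yor EPPFs $D_{\sigma,\theta}$ satisfy

$$D_{\sigma,0}\,D_{\beta,0}=D_{\sigma\beta,0},\qquad 0<\sigma,\beta<1.\tag{2}$$

This is the semigroup property of the Bolthausen–Sznitman coalescent [5,6]. We show that all the other parameters with $\sigma\ge0$ behave in the opposite way.

Throughout, $D=D_{\sigma,\theta}$ with $0\le\sigma<1$ and $\theta>-\sigma$. The case $\sigma=0$ is the Dirichlet process. In Section 3 we define $D^t$ for real $t$. It has all the properties of an EPPF except possibly non-negativity. The extremes $D^0$ and $D^\infty$ are the EPPFs of the partition into singletons and of the partition with one block.

**Theorem 1.** *Let $\theta\neq0$ and $0\le t<\infty$. Then $D^t$ is an EPPF if and only if $t$ is an integer.*

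**Corollary 1.** *Let $\theta\ne0$ and let $d,m\geq1$ be integers. An EPPF $R$ with $R^d=D^m$ exists if and only if $d$ divides $m$, and then $R=D^{m/d}$. In particular, $D$ has no root of any order $d\ge2$.*

**Theorem 2.** *For any EPPF $R$, the following are equivalent:*

1. *$RD=DR$;*
2. *$R=\int D^t\,w(dt)$, where $w$ is a probability on $\{0,1,2,\dots,\infty\}$ if $\theta\neq0$, and on $[0,\infty]$ if $\theta=0$.*

*If $\theta=0$, then $D^t=D_{\sigma^t,0}$ for $0<t<\infty$.*

No parametric form or regularity is assumed for $R$. Moreover, no fixed sample size is enough to establish Theorem 1: on $n$ observations, $D^t$ is a probability for all sufficiently large real $t$ (Proposition 2).

The closest earlier work constructs factorizations. Pitman [6] extended (2) to $D_{\sigma,\theta}D_{\beta,\theta/\sigma}=D_{\sigma\beta,\theta}$ for $\theta>-\sigma\beta$. Dong, Goldschmidt and Martin [7] obtained $D_{\sigma,\theta}$ by coagulating $D_{\sigma,\theta+1}$. Further coagulation identities, some with dependent factors, appear in [8–10]. We know of no earlier determination of the roots of $D$, or of the EPPFs that commute with it.

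There are classical analogues in other settings. Karlin and McGregor [11] studied the embedding of branching processes in continuous time, and Section 5.3 borrows their idea that a non-constant periodic function can obstruct fractional iteration. The case $\theta=0$ of Theorem 2 parallels the theorem of Sarmanov and Bratoeva [12] on Hermite expansions. The contrast between finite and infinite samples recalls the fractional Hadamard powers of [13].

Section 2 collects notation and known facts. Section 3 defines $D^t$ and studies the number of blocks in a deep hierarchy. Section 4 reduces Theorem 2 to Theorem 1, which is proven in Section 5. Three auxiliary lemmas are in Appendix A.

## 2. Background Materials

### 2.1. Products of Exchangeable Random Partitions

Let $\mathcal P_n$ be the set of partitions of $[n]=\{1,\dots,n\}$, with blocks listed in order of appearance. Let $|\pi|$ be the number of blocks of $\pi$, and let $\mathbf 0_n$ be the partition into singletons. We regard an EPPF as a function on $\bigcup_n\mathcal P_n$ that is non-negative, invariant under permutations, consistent under restriction, and equal to $1$ at $\mathbf 0_1$. The EPPFs form a convex set, compact under pointwise convergence.

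Let $\Pi^Q=(\Pi_n^Q)_{n\ge1}$ be a random partition with EPPF $Q$, and write $K_n^Q$ or $K^Q(n)$ for $|\Pi^Q_n|$. The notation $u\asymp v$ means that $u/v$ is bounded above and below by positive constants.

For $\rho\in\mathcal P_{|\pi|}$, let $\mathrm{Coag}(\pi,\rho)$ be obtained by merging the blocks of $\pi$ whose indices lie in the same block of $\rho$. Set

$$(QR)(\tilde\pi)=\sum_{\mathrm{Coag}(\pi,\rho)=\tilde\pi}Q(\pi)R(\rho).$$

This is formula (18) of [4] before its terms are grouped by block sizes. The product makes sense for arbitrary real functions, and it is bilinear, continuous and associative; see Chapter 4 of [14]. For EPPFs we take $\Pi^Q$ and $\Pi^R$ independent, so that $K_n^{QR}=K^R(K_n^Q)$.

For $n\ge i\ge1$, define

$$A_i^Qu(n)=\mathbb E[u(K_n^Q);\,K_i^Q=i].$$

Since $K_i^{QR}=i$ exactly when $K_i^Q=K_i^R=i$, we have

$$A_i^{QR}=A_i^QA_i^R.\tag{3}$$

### 2.2. Pitman–Yor Partitions

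The facts in this subsection are standard; see Chapter 3 of [15]. If $\pi\in\mathcal P_n$ has block sizes $n_1,\dots,n_k$, then

$$D(\pi)=\frac{\prod_{l=1}^{k-1}(\theta+\sigma l)}{(\theta+1)_{n-1}}\prod_{c=1}^k(1-\sigma)_{n_c-1},$$

where $(x)_n$ is the rising factorial. Put

$$p_k=D(\mathbf 0_k)=\prod_{l=1}^{k-1}\frac{\theta+\sigma l}{\theta+l},\qquad p=p_2.$$

Then $1=p_1>p_2>\dots>0$. Given $\Pi_n^D$, the element $n+1$ opens a new block with probability $(\theta+\sigma K_n^D)/(\theta+n)$.

Suppose that $\sigma>0$. Then $K_n^D/n^\sigma\to S$ a.s., where $S$ is positive and has a density (Theorem 3.8 of [15]). For $s>-1-\theta/\sigma$, the function $u_s(k)=\Gamma(k+\theta/\sigma+s)/\Gamma(k+\theta/\sigma)$ is asymptotic to $k^s$ and satisfies

$$\mathbb E[u_s(K^D_{n+1})\mid\Pi_n^D]=u_s(K_n^D)\,\frac{\theta+n+\sigma s}{\theta+n}.$$

Hence $\mathbb E(K_n^D)^s\asymp n^{\sigma s}$. The same identity shows that, for $s\ge0$, the functions $m_i(s)=\mathbb E[S^s;K_i^D=i]$ are given by

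$$m_1(s)=\frac{\Gamma(\theta+1)\Gamma(\theta/\sigma+1+s)}{\Gamma(\theta/\sigma+1)\Gamma(\theta+1+\sigma s)},\qquad g_i(s):=\frac{m_i(s)}{m_1(s)}=\prod_{l=1}^{i-1}\frac{\theta+\sigma l+\sigma s}{\theta+l+\sigma s}.\tag{4}$$

These formulas extend to $\operatorname{Re}s\ge0$ by analytic continuation.

Suppose that $\sigma=0$. Then $K_n^D$ is a sum of independent Bernoulli variables, with mean $h(n)=\theta\log n+O(1)$ and $h(n)\ge1$. Thus, for $z>0$ and $0<\varepsilon<1$,

$$\mathbb E z^{K_n^D}\le e^{(z-1)h(n)},\qquad \mathbb P\{|K_n^D-h(n)|>\varepsilon h(n)\}\le2e^{-\varepsilon^2h(n)/3}.\tag{5}$$

Since $K_n^D\geq1$, it follows that every positive or negative moment of $K_n^D/h(n)$ is bounded in $n$.

To treat the two cases together, define on $[0,\infty)$

$$F(w)=\sigma w\quad\text{if }\sigma>0,\qquad F(w)=\log(2+w)\quad\text{if }\sigma=0.$$

The map $F$ is an increasing contraction. By the above, we can fix $\delta>0$ such that

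$$\sup_n\mathbb E\exp\{s(\log K_n^D-F(\log n))\}<\infty\qquad\text{for every }s\ge-\delta.\tag{6}$$

We write $f(n)=\lceil e^{F(\log n)}\rceil$. In particular, $\log(K_n^D/f(n))$ is tight.

## 3. Hierarchies of Real Depth

### 3.1. Definition and Finite Samples

Fix $n$. A real function $Q$ on partitions acts on functions $v$ on $\mathcal P_n$ by

$$\widehat Qv(\pi)=\sum_{\rho\in\mathcal P_{|\pi|}}Q(\rho)\,v(\mathrm{Coag}(\pi,\rho)).$$

Then $\widehat{QR}=\widehat Q\widehat R$, and $\widehat Q$ determines $Q$ on $\mathcal P_n$. Let $\mathcal V_k$ be the space of functions that vanish on partitions with fewer than $k$ blocks. Directly from the definition,

$$(\widehat Q-Q(\mathbf 0_k))\,\mathcal V_k\subset\mathcal V_{k+1}.\tag{7}$$

**Proposition 1.** *Let $\mathcal W_k$ be the eigenspace of $\widehat D$ for $p_k$. Then $\mathcal V_k=\bigoplus_{l=k}^n\mathcal W_l$. If $RD=DR$, then $\widehat R$ acts on $\mathcal W_k$ as multiplication by $R(\mathbf 0_k)$.*

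**Proof.** Let $0\ne v\in\mathcal W_k$, and let $l$ be maximal with $v\in\mathcal V_l$. By (7), $(p_k-p_l)v\in\mathcal V_{l+1}$, so $l=k$. Thus $\mathcal W_k\subset\mathcal V_k$ and $\mathcal W_k\cap\mathcal V_{k+1}=\{0\}$. By (7) again, $\prod_{l=k}^n(\widehat D-p_l)$ vanishes on $\mathcal V_k$. Since the $p_l$ are distinct, the first claim follows. If $R$ commutes with $D$, then $\widehat R-R(\mathbf 0_k)$ maps $\mathcal W_k$ into $\mathcal W_k\cap\mathcal V_{k+1}$. $\square$

Let $E_1,\dots,E_n$ be the corresponding spectral projections.

**Definition 1.** *For real $t$, set $D^t=g(D)$ on $\mathcal P_n$, where $g$ is any polynomial with $g(p_k)=p_k^t$ for $k\le n$. Equivalently, $\widehat{D^t}=\sum_kp_k^tE_k$.*

Since $g(D)$ is a linear combination of EPPFs with coefficients summing to $g(1)=1$, the function $D^t$ is symmetric, consistent and normalized. Also $D^sD^t=D^{s+t}$. By Proposition 1,

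$$R=D^t\quad\Longleftrightarrow\quad RD=DR\ \text{ and }\ R(\mathbf 0_k)=p_k^t\text{ for all }k.\tag{8}$$

If $\theta=0$, then $p_k=\sigma^{k-1}$, so (2) and (8) give $D^t=D_{\sigma^t,0}$ for $t>0$.

If $\pi\in\mathcal P_n$ has $k$ blocks, its indicator lies in $\mathcal V_k$. Therefore

$$D^t(\pi)=\sum_{l=k}^nc_l(\pi)\,p_l^t\tag{9}$$

for constants $c_l(\pi)$. In particular, $D^t\to D^\infty$ as $t\to\infty$, and the set

$$\mathcal T=\{t\in[0,\infty]:D^t\text{ is an EPPF}\}$$

is compact.

**Proposition 2.** *For each $n$, the function $D^t$ is strictly positive on $\mathcal P_n$ for all sufficiently large real $t$. For fixed $n$, $t>0$ and $\sigma>0$, it is also strictly positive on $\mathcal P_n$ for all sufficiently small $|\theta|$.*

**Proof.** If $|\pi|=k$, then $D^m(\pi)\ge D(\pi)p_k^{m-1}$ for all integers $m\ge1$. Hence the leading coefficient $c_k(\pi)$ in (9) is positive. For the second claim, $D^t(\pi)$ is continuous in $\theta$ by Lagrange interpolation, and it equals $D_{\sigma^t,0}(\pi)>0$ at $\theta=0$. $\square$

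### 3.2. The Number of Blocks in a Deep Hierarchy

For $i\in\{1,2\}$, let $(N_m)_{m\ge0}$ be the Markov chain on $\{i,i+1,\dots\}$ with transition operator $A_i^D/p_i$, started from $n$. For $i=1$, $N_m$ has the law of $K_n^{D^m}$. We denote the iterates of $F$ by $F^m$.

**Lemma 1.** *For each $s\ge-\delta$ there is a constant $C_s$ such that, for $i\in\{1,2\}$ and all $m$ and $n$,*

$$\mathbb E\exp\{s(\log N_m-F^m(\log n))\}\le C_s.$$

**Proof.** Let $\lambda<1$ be the Lipschitz constant of $F$, and put $\varepsilon_l=\log N_l-F(\log N_{l-1})$. Since $F$ is increasing, induction gives

$$(\log N_m-F^m(\log n))^\pm\le\sum_{l=1}^m\lambda^{m-l}\varepsilon_l^\pm.$$

Choose the sign to be that of $s$. By (6), the conditional mean of $e^{|s|\varepsilon_l^\pm}$ given the past is at most a constant $C\geq1$; the case $i=2$ only costs a factor $1/p$. By Jensen's inequality, the conditional mean of $e^{|s|\lambda^{m-l}\varepsilon_l^\pm}$ is at most $C^{\lambda^{m-l}}$. Take $C_s=C^{1/(1-\lambda)}$. $\square$

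For $i\in\{1,2\}$, $j>i$ and $n\ge i$, define

$$\psi_{i,j}(n)=\lim_{m\to\infty}p_j^{-m}\,\mathbb P\{K_i^{D^m}=i,\ K_n^{D^m}\ge j\}.$$

Put $\varphi=\psi_{1,2}$ and $\kappa_j=\log p_j/\log p$, so that $0=\kappa_1<1=\kappa_2<\kappa_3<\cdots$.

**Proposition 3.** *These limits exist and have the following properties.*

(a) *If an EPPF $R$ commutes with $D$, then $A_i^R\psi_{i,j}=R(\mathbf 0_j)\,\psi_{i,j}$.*

(b) *$\psi_{i,j}(n)\asymp\varphi(n)^{\kappa_j-\kappa_i}$ for $n\ge j$. If $\sigma>0$, then $\varphi(n)\asymp(\log n)^\beta$ for $n\geq2$, where $\sigma^\beta=p$.*

(c) *$\varphi$ is concave, strictly increasing and unbounded, with $\varphi(1)=0$ and $\varphi(2)=1$. In particular, $\varphi(n)\le n-1$.*

(d) *$\varphi(2n)/\varphi(n)\to1$ and $\varphi(f(n))/\varphi(n)\to p$. Moreover, $\varphi(K_n^D)/\varphi(n)\to p$ in probability.*

**Proof.** (a) For $n<j$, both sides vanish. For $n\ge j$, let $v\in\mathcal V_j$ be the indicator of the partitions that separate $1,\dots,i$ and have at least $j$ blocks. By Proposition 1, $p_j^{-m}\widehat D^mv\to E_jv$. So the limit exists and equals $E_jv(\mathbf 0_n)$. Moreover,

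$$A_i^R\psi_{i,j}(n)=\lim_mp_j^{-m}\widehat R\widehat D^mv(\mathbf 0_n)=R(\mathbf 0_j)\,E_jv(\mathbf 0_n).$$

(b) For $n\ge j$, the event defining $\psi_{i,j}$ occurs if $1,\dots,j$ are separated, and it requires some $j$ elements to be separated. Hence $1\le\psi_{i,j}(n)\le n^j$. By (a),

$$\psi_{i,j}(n)=(p_i/p_j)^m\,\mathbb E\psi_{i,j}(N_m).$$

For $B\ge2$, let $\tau_B(n)$ be the least $m$ with $F^m(\log n)\le B$. It is finite, because the fixed point of $F$ is below $2$, and $\tau_B-\tau_2$ is bounded.

For $m=\tau_2(n)$, Lemma 1 bounds $\mathbb EN_m^j$. For $B$ a large constant, $n$ large and $m=\tau_B(n)-1$, Lemma 1 with $s=-\delta$ gives $\mathbb P\{N_m\ge j\}\ge1/2$. Thus

$$\psi_{i,j}(n)\asymp(p_i/p_j)^{\tau_2(n)},\qquad n\ge j.$$

This proves the first claim and shows that $\varphi$ is unbounded. If $\sigma>0$, then $\sigma^{-\tau_2(n)}\asymp\log n$, which gives the second claim.

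(c) For any exchangeable partition, $\mathbb P\{K_n\ge2\}=1-\mathbb EX^{n-1}$, where $X$ is the frequency of the block containing $1$. So $\varphi$ is concave and non-decreasing. Being unbounded, it is strictly increasing. Its values at $1$ and $2$ follow from the definition.

(d) For $c>1$, put $\omega(c)=\limsup_n\varphi(\lceil cn\rceil)/\varphi(n)$. Concavity gives $\omega(c)\le c$.

Fix $\gamma\in(\sigma,1)$ and $\varepsilon>0$. We have $K_n^D\to\infty$ and $K^D_{\lceil cn\rceil}/K^D_n\to c^\sigma$ in probability. So, with probability tending to one,

$$\varphi(K^D_{\lceil cn\rceil})\le(\omega(c^\gamma)+\varepsilon)\,\varphi(K_n^D).$$

The left side never exceeds $\varphi(\lceil cn\rceil)$. Taking means and using (a),

$$(p-o(1))\,\varphi(\lceil cn\rceil)\le(\omega(c^\gamma)+\varepsilon)\,p\,\varphi(n).$$

Hence $\omega(c)\le\omega(c^\gamma)$. Iterating, $\omega(c)\le c^{\gamma^l}$ for all $l$, so $\omega(c)=1$.

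Tightness of $\log(K_n^D/f(n))$ now gives $\varphi(K_n^D)/\varphi(f(n))\to1$ in probability. The remaining claims follow, because $\varphi(K_n^D)/\varphi(n)$ lies in $[0,1]$ and has mean $p$. $\square$

## 4. Levels That Commute with a Pitman–Yor Level

Let $\mathcal C$ be the compact convex set of EPPFs that commute with $D$. We first show that, at an extreme point of $\mathcal C$, the event $\{K_2=2\}$ is asymptotically independent of suitable functions of $K_n$. The use of extremality is in the spirit of Choquet and Deny [16].

Fix $x>0$. Let $\mathcal H_x$ be the class of non-decreasing functions $u:\mathbb N\to[0,\infty)$ that satisfy

$$u\le C\varphi^x\text{ for some }C,\qquad u(2n)-u(n)=o(\varphi(n)^x),\tag{10}$$

and also $u(f(n))=p^xu(n)+o(\varphi(n)^x)$. By Proposition 3(d), $\varphi^x\in\mathcal H_x$.

**Lemma 2.** *Let $R$ be an extreme point of $\mathcal C$ and let $u\in\mathcal H_x$. Then $A_1^Ru\in\mathcal H_x$ and*

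$$A_2^Ru(n)=R(\mathbf 0_2)\,A_1^Ru(n)+o(\varphi(n)^x).$$

**Proof.** Since $\log(K_n^D/f(n))$ is tight and $K_n^D\le n$, every non-decreasing $v\geq0$ satisfying (10) obeys

$$\mathbb E|v(K_n^D)-v(f(n))|=o(\varphi(n)^x).\tag{11}$$

For $\pi\in\mathcal P_i$, put $u_\pi(n)=\mathbb E[u(K_n^R);\Pi_i^R=\pi]$. This function is non-decreasing and bounded by $CR(\pi)\varphi^x$. By Lemma A2, for every $l\ge2$,

$$u_\pi(2n)-u_\pi(n)\le\mathbb E[u(2^lK_n^R)-u(K_n^R)]+4\cdot2^{-l}\,C\varphi(2n)^x.$$

For fixed $l$, the first term is $o(\varphi(n)^x)$. Hence $u_\pi$ satisfies (10).

For $n\ge2$, define a function on partitions by $a_n(\pi)=u_\pi(n)/\varphi(n)^x$, so that $0\le a_n\le CR$. We compute

$$\varphi(n)^{-x}\,\mathbb E[u(K_n^{RD});\ \Pi_i^{RD}=\tilde\pi]\tag{12}$$

in two ways.

In the order $RD$, the count is $K^D(K_n^R)$. By (11) and the definition of $\mathcal H_x$,

$$\mathbb E|u(K^D(K^R_n))-p^xu(K_n^R)|=o(\varphi(n)^x).$$

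So (12) equals $p^x(a_nD)(\tilde\pi)+o(1)$.

In the order $DR$, the expectation in (12) is

$$\sum_{\mathrm{Coag}(\pi,\rho)=\tilde\pi}\mathbb E[u_\rho(K_n^D);\ \Pi_i^D=\pi].$$

By (11) and Proposition 3(d), (12) therefore equals $p^x(Da_{f(n)})(\tilde\pi)+o(1)$. Consequently,

$$a_nD-Da_{f(n)}\to0.\tag{13}$$

Evaluating (13) at $\mathbf 0_1$ shows that $A_1^Ru=u_{\mathbf 0_1}$ belongs to $\mathcal H_x$.

Let $b_0$ be the limit of $a_n$ along a subsequence. Passing to a further subsequence, we may assume that $a_{f^l(n)}\to b_l$ for every $l\ge0$, where $f^l$ is the $l$-th iterate of $f$. By (13), $b_lD=Db_{l+1}$. Thus, for any fixed sample size,

$$E_j\,\widehat{b_l}\,E_k=(p_k/p_j)^l\,E_j\,\widehat{b_0}\,E_k.$$

The left side is bounded in $l$, so $E_j\widehat{b_0}E_k=0$ for $j>k$. The same holds for $j<k$, since $\widehat{b_0}$ preserves $\mathcal V_k$. Hence $b_0$ commutes with $D$.

Each $a_n$ is consistent, and it is invariant under permutations on $\mathcal P_i$ for $i\le n$. It follows that $b_0$ and $CR-b_0$ are non-negative multiples of elements of $\mathcal C$. By extremality, $b_0=b_0(\mathbf 0_1)R$. As $b_0$ was an arbitrary limit point, $a_n(\mathbf 0_2)-R(\mathbf 0_2)a_n(\mathbf 0_1)\to0$. $\square$

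**Proposition 4.** *The set $\mathcal C$ consists of the mixtures $\int D^t\,w(dt)$, where $w$ is a probability on $\mathcal T$.*

**Proof.** These mixtures form a compact convex subset of $\mathcal C$. By the Krein–Milman theorem, it is enough to show that each extreme point $R$ of $\mathcal C$ equals some $D^t$. Put $r_j=R(\mathbf 0_j)$. If $r_2=0$, then $R=D^\infty$. Otherwise, write $r_2=p^t$ with $t\geq0$.

Fix $j\ge3$, and put $\kappa=\kappa_j$ and $x=\kappa-1$. The operator $A_2^R$ preserves the class of functions that are $o(\varphi^x)$. So Lemma 2 and induction give, for each $m$,

$$(A_2^R)^m\varphi^x=r_2^m(A_1^R)^m\varphi^x+o(\varphi^x).\tag{14}$$

Let $Z_m$ be a subsequential limit in law, as $n\to\infty$, of $\varphi(K_n^{R^m})/\varphi(n)\in[0,1]$. Apply Proposition 3(a,b) to $\psi_{1,2}$, $\psi_{1,j}$ and $\psi_{2,j}$, using (14) for the last one. The states below $j$ do not contribute to the limit, and we obtain

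$$\mathbb EZ_m=r_2^m,\qquad\mathbb EZ_m^\kappa\le Cr_j^m,\qquad r_2^m\,\mathbb EZ_m^{\kappa-1}\ge C^{-1}r_j^m,$$

with $C$ independent of $m$.

By Jensen's inequality, the first two relations give $r_2^{\kappa m}\le Cr_j^m$. Hence $r_j\ge r_2^\kappa>0$. The last two give

$$C^{-1}r_j^m\le r_2^m(Cr_j^m)^{1-1/\kappa},$$

and hence $r_j\le r_2^\kappa$. Therefore $r_j=p_j^t$ for every $j$, and $R=D^t$ by (8). $\square$

## 5. Non-Integer Depths

Until Section 5.4, we assume that $0<t<\infty$ and that $R=D^t$ is an EPPF. Put $\mu_n=\mathbb EK_n^R$. By Proposition 3, $\mu_n\ge\mathbb E\varphi(K_n^R)=p^t\varphi(n)\to\infty$.

### 5.1. Concentration of the Number of Blocks

**Proposition 5.** *For every $s\ge-\delta$, $\ \sup_n\mathbb E(K_n^R/\mu_n)^s<\infty$.*

**Proof.** It suffices to find, for each integer $M\ge2$, a number $c>0$ such that

$$\mathbb E(K_M^R/c)^s\le2C_s\qquad\text{for all }s\ge-\delta.\tag{15}$$

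Indeed, the cases $s=1$ and $s=-\delta$, with Jensen's inequality, then give $c\asymp\mu_M$.

If $t=m/d$ is rational, apply Lemma A1 with $Q=R^{d-1}$. Here $QR=D^m$ and $K_n^Q\ge K_n^{QR}\to\infty$, so (15) follows from Lemma 1. From now on, $t$ is irrational.

For $Q=R^mD^j$, put

$$\lambda_Q=p^{mt+j},\qquad Z^Q(n)=\frac{\varphi(K_n^Q)}{\lambda_Q\,\varphi(n)},$$

so that $\mathbb EZ^Q(n)=1$.

*Step 1. For any finite set of such $Q$, there is a sequence $n\to\infty$ along which all the $Z^Q(n)$ tend to $1$ in probability.*

Let $\kappa=\kappa_3>1$ and $Q=R^m$. Suppose that $\liminf_n\mathbb EZ^Q(n)^\kappa>1+\eta$ for some $\eta>0$. Then $A_1^Q\varphi^\kappa\ge(1+\eta)\lambda_Q^\kappa\varphi^\kappa-O(1)$. Hence, for each $l$,

$$(A_1^Q)^l\varphi^\kappa\ge(1+\eta)^l\lambda_Q^{\kappa l}\varphi^\kappa-O_l(1).$$

On the other hand, Proposition 3 gives $\varphi^\kappa\le C(1+\psi_{1,3})$, $\psi_{1,3}\le C\varphi^\kappa$ and $A_1^Q\psi_{1,3}=\lambda_Q^\kappa\psi_{1,3}$. So

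$$(A_1^Q)^l\varphi^\kappa\le C+C^2\lambda_Q^{\kappa l}\varphi^\kappa.$$

These bounds are incompatible once $(1+\eta)^l>C^2$. Thus $\mathbb EZ^{R^m}(n)^\kappa\to1$ along some sequence.

The variables $Z^{R^l}(n)$, $l\ge0$, form a martingale, so the same convergence holds for all $l\le m$. By strict convexity of $z^\kappa$, these variables tend to $1$ in probability. Proposition 3(d) extends this to $R^lD^j$ for every $j$.

*Step 2. For all $B>1$ and $\varepsilon\in(0,1)$, there are arbitrarily large $a$ such that*

$$\mathbb P\{|Z^R(N)-1|>\varepsilon\}\le\varepsilon\qquad\text{whenever }a\le\varphi(N)\le Ba.\tag{16}$$

Since $t$ is irrational, the gaps of the set $\{mt+j:m,j\ge0\}$ tend to zero at infinity. We can therefore choose $\lambda_*>0$ and a finite set $\mathcal Q$ of products $R^mD^j$ with the following property: for each $\lambda\in[\lambda_*,B\lambda_*]$, there are $Q_\pm\in\mathcal Q$ with

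$$1-\frac\varepsilon2\le\frac{\lambda_{Q_-}}{\lambda}\le1-\frac\varepsilon4,\qquad1+\frac\varepsilon4\le\frac{\lambda_{Q_+}}{\lambda}\le1+\frac\varepsilon2.$$

Take the sequence given by Step 1 for all the $Q$ and $QR$ with $Q\in\mathcal Q$, and put $a=\lambda_*\varphi(n)$. If $\varphi(N)=\lambda\varphi(n)$, then $K_n^{Q_-}\le N\le K_n^{Q_+}$ with probability tending to one, uniformly in $\lambda$. On this event,

$$\varphi(K^R(K_n^{Q_-}))\le\varphi(K_N^R)\le\varphi(K^R(K_n^{Q_+})).$$

The outer terms, divided by $p^t\lambda_{Q_\pm}\varphi(n)$, tend to $1$ in probability. This proves (16).

*Step 3. Proof of (15).*

Fix $M\geq2$. Let $n_j$ be the integer given by Lemma A1 for $Q=D^j$, so that $M$ is a median of $K^{D^j}(n_j)$. Lemma 1 with $s=-\delta$ bounds $\exp F^j(\log n_j)$ by a constant multiple of $M$. Using Lemma 1 with $s=1$, we find $B_M$, independent of $j$, such that

$$\tfrac12\le p^j\varphi(n_j)=\mathbb E\varphi(K^{D^j}(n_j))\le B_M.$$

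So $\varphi(n_j)\to\infty$, and consecutive terms have ratio at most $B=2B_M/p$. Every interval $[a,Ba]$ with $a$ large thus contains some $\varphi(n_j)$. By Step 2, for each $\varepsilon$ there is a $j$ such that $N=n_j$ satisfies the inequality in (16).

Let $M_-$ and $M_+$ be the least and the greatest integer $k$ with $|\varphi(k)/(p^t\varphi(N))-1|\le\varepsilon$. Using a single partition with EPPF $D^j$, independent of $\Pi^R$, set

$$X_\pm=K^{D^j}(M_\pm),\qquad X=K^{D^j}(K_N^R).$$

Then $\mathbb P\{X_-\le X\le X_+\}\ge1-\varepsilon$. By Proposition 3(a),

$$\mathbb E\varphi(X_+)\le2B_M,\qquad\mathbb E[\varphi(X_+)-\varphi(X_-)]\le2\varepsilon B_M.$$

Since $\varphi$ is unbounded and strictly increasing, the variables $X_-$ are tight and $\mathbb P\{X_-\ne X_+\}\to0$ as $\varepsilon\to0$. So, along a sequence $\varepsilon\to0$, both $X_-$ and $X$ converge in law to a finite $X_*$.

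By tightness and Lemma 1 with $s=-\delta$, the numbers $\exp F^j(\log M_-)\ge1$ are bounded. We may assume that they converge to some $c$. Lemma 1 and Fatou's lemma then give $\mathbb E(X_*/c)^s\le C_s$.

Finally, $X$ has the law of $K_N^{D^jR}$, because $R$ and $D$ commute. By Lemma A1, $\mathbb Eg(K_M^R)\le2\mathbb Eg(X)$ for every bounded monotone $g\ge0$. The inequality passes to $X_*$, and then to unbounded monotone $g$ by monotone convergence. This proves (15). $\square$

In particular, $\log(K_n^R/\mu_n)$ is tight, and $\mathbb E(K_n^R)^s\asymp\mu_n^s$ for each $s>0$.

### 5.2. The Dirichlet Case

We weight the common law $RD=DR$ by $z^{K_n}$. In both orders, the weight turns out to affect only the second factor in the limit.

**Proposition 6.** *If $\sigma=0$, then $R=DR'$ for some EPPF $R'$.*

**Proof.** *Step 1. Two estimates.* Fix $z>1$ and put $v(M)=\mathbb Ez^{K_M^R}$. We claim that, as $M\to\infty$,

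$$K_M^R/\mu_M\to1\ \text{ in }L^s\text{ for all }s\geq1,\qquad\log v(M)=o(M).\tag{17}$$

First, $\mu_M=o(M)$. Otherwise $M/K_M^R$ would be tight along a subsequence, and Proposition 3(d) would give $\varphi(K_M^R)/\varphi(M)\to1$ in probability along it. This is impossible, since the ratio has mean $p^t<1$.

Next, put $X_N=K^D(K_N^R)$ and $\nu_N=\theta\log\mu_N$. By (5) and Proposition 5, $X_N/\nu_N\to1$ in probability and

$$\mathbb Ez^{X_N}\le C\,\mathbb E(K_N^R)^{\theta(z-1)}\le C'e^{(z-1)\nu_N}.$$

This exponential bound shows that $X_N/\nu_N\to1$ in every $L^s$.

The variable $X_N$ has the law of $K_N^{DR}$. So Lemma A1 with $Q=D$ gives $N\ge M$ such that $\mathbb Eg(K_M^R)\le2\mathbb Eg(X_N)$ for all monotone $g\ge0$. The choices $g(k)=((k/\nu_N-1)^\pm)^s$ show that $K_M^R/\nu_N\to1$ in $L^s$, and hence that $\nu_N\sim\mu_M$. The choice $g(k)=z^k$ completes the proof of (17).

For $\tilde\pi\in\mathcal P_i$ and $n\ge i$, define

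$$T_n(\tilde\pi)=\frac{\mathbb E[z^{K_n^{RD}};\ \Pi_i^{RD}=\tilde\pi]}{\mathbb Ez^{K_n^{RD}}}.$$

*Step 2. The order $RD$.* For $\rho\in\mathcal P_k$ and $k\le M$, the formula for $D$ gives

$$\mathbb E[z^{K_M^D};\ \Pi_k^D=\rho]=\frac{(z\theta)_M}{(\theta)_M}\,D_{0,z\theta}(\rho).$$

The first factor is asymptotic to a constant times $M^{\theta(z-1)}$. When it is evaluated at $M=K_n^R$ and divided by its mean, it tends to $1$ in $L^1$, by (17). Hence

$$T_n\to R\,D_{0,z\theta}.\tag{18}$$

*Step 3. The order $DR$.* Define

$$\gamma_n(M)=\frac{\mathbb P\{K_n^D=M\}\,v(M)}{\mathbb Ev(K_n^D)},\qquad R_M(\rho)=\frac{\mathbb E[z^{K_M^R};\ \Pi_k^R=\rho]}{v(M)}\quad(\rho\in\mathcal P_k).$$

Then

$$T_n(\tilde\pi)=\sum_M\gamma_n(M)\sum_{\mathrm{Coag}(\pi,\rho)=\tilde\pi}\mathbb P\{\Pi_i^D=\pi\mid K_n^D=M\}\,R_M(\rho).\tag{19}$$

We have $v\ge1$. By (5) and (17), $\mathbb Ev(K_n^D)^2=n^{o(1)}$. The Cauchy–Schwarz inequality and the tail bound in (5) thus show that $M/(\theta\log n)\to1$ in probability under $\gamma_n$.

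We claim that, whenever $M/(\theta\log n)\to1$,

$$\mathbb P\{\Pi_i^D=\pi\mid K_n^D=M\}\to D(\pi).\tag{20}$$

The increment $K_n^D-K_i^D$ is independent of $\Pi_i^D$. If $q_n$ is its mass function, the left side of (20) is proportional to $D(\pi)q_n(M-|\pi|)$. So it is enough to prove that $q_n(k)/q_n(k-1)\to1$ when $k\sim\theta\log n$.

For $y>0$, the law proportional to $y^kq_n(k)$ is that of a sum of independent Bernoulli variables with parameters $y\theta/(y\theta+l)$, $i\le l<n$. It is log-concave, with mean $y\theta\log n+O(1)$ and variance $O(\log n)$. By Chebyshev's inequality, its largest mass is at least of order $(\log n)^{-1/2}$, whereas the points at distance at least $\varepsilon\log n$ from the mean have total mass $O(1/\log n)$. Its modes are therefore asymptotic to $y\theta\log n$. It follows that, eventually, $yq_n(k)\ge q_n(k-1)$ if $y>1$, and $yq_n(k)\le q_n(k-1)$ if $y<1$. This proves (20).

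Put $R_n'=\sum_M\gamma_n(M)R_M$. By (19) and (20), $T_n-DR_n'\to0$. Each $R_M$ is non-negative, normalized and consistent, and it is invariant under permutations on $\mathcal P_k$ for $k\le M$. So any limit point $R^{(z)}$ of $(R_n')$ is an EPPF. By (18),

$$R\,D_{0,z\theta}=D\,R^{(z)}.$$

As $z\to\infty$, $D_{0,z\theta}$ tends to the unit $D^0$. Take for $R'$ a limit point of $R^{(z)}$. $\square$

### 5.3. The Case of a Positive Discount

For $\sigma>0$ we weight by powers of $K_n$, the change of measure that relates Pitman–Yor laws with the same discount [17]. With $g_i$ as in (4), define

$$\Phi_i(s)=\prod_{j\ge0}\frac{g_i(\sigma^js)}{p_i},\qquad s\ge0.$$

Since $g_i(0)=p_i$, the product converges. It is positive, continuous and non-decreasing.

**Proposition 7.** *If $\sigma>0$, then $\Phi_i(\sigma^ts)\ge p_i^t\,\Phi_i(s)$ for all $i\ge2$ and $s>0$.*

**Proof.** *Step 1. The growth of $K_n^R$.* Extend $\mu_n$ linearly to $[0,\infty)$, with $\mu_0=0$. The extension $\mu$ is concave, because $\mu_{n+1}-\mu_n$ is the probability that $\{1\}$ is a block of $\Pi_{n+1}^R$. Hence $\ell_0(w)=\log\mu(e^w)$ is non-decreasing and $1$-Lipschitz on $[0,\infty)$. By (6), commutation and Proposition 5,

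$$\mu(n^\sigma)\asymp\mathbb E\mu(K_n^D)=\mathbb EK_n^{DR}=\mathbb EK_n^{RD}\asymp\mathbb E(K_n^R)^\sigma\asymp\mu_n^\sigma.$$

Thus $\ell_0(\sigma w)-\sigma\ell_0(w)$ is bounded. Consequently, $\ell(w)=\lim_j\sigma^j\ell_0(\sigma^{-j}w)$ exists, and $\ell-\ell_0$ is bounded. The function $\ell$ is non-decreasing and $1$-Lipschitz, and $\ell(\sigma w)=\sigma\ell(w)$. Setting $U_n=\log K_n^R-\ell(\log n)$, we have

$$\sup_n\mathbb Ee^{sU_n}<\infty\qquad\text{for all }s\ge-\delta.\tag{21}$$

Suppose that $\ell'\ge c>0$ almost everywhere. Then $\ell(w)\ge cw$. By (21), for each $m$, we get $\log K_n^{R^m}\ge\frac12c^m\log n$ with probability tending to one. Proposition 3(a,b) then gives $\sigma^{\beta tm}\ge C^{-1}c^{\beta m}$, with $C$ independent of $m$. So $c\le\sigma^t$.

Given $\varepsilon>0$, we can therefore choose $x>0$ at which $\ell$ is differentiable and $c:=\ell'(x)\in[0,\sigma^t+\varepsilon]$. Put $w_k=\sigma^{-k}x$. By the scaling property,

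$$\ell(w_k+y)-\ell(w_k)\to cy\qquad\text{for all }y\in\mathbb R.\tag{22}$$

*Step 2. A limit of the commutation relation.* Fix $s>0$ and put

$$v(n)=\mathbb E(K_n^R)^s,\qquad V_k(y)=e^{-s\ell(w_k)}\,v(\lceil e^{w_k+y}\rceil).$$

By (21), $v(n)\asymp e^{s\ell(\log n)}$. So the $V_k$ are non-decreasing and bounded by $Ce^{sy^+}$. By Helly's theorem, they converge pointwise along a subsequence to a non-decreasing $V$. By (22), $V(y)=e^{scy}W(y)$ with $W$ bounded. We work along this subsequence.

Consider independent partitions with EPPF $D$, indexed by $j\ge0$, and let $S_j$ be the limit of $K_n/n^\sigma$ in the $j$-th one. Put $Y_J=\sum_{j<J}\sigma^j\log S_j$. Let $G_{i,J}$ be the event that each of the first $J$ partitions separates $1,\dots,i$. If we compose these partitions in the order $J-1,\dots,0$, then

$$\log K_n^{D^J}-\sigma^J\log n\to Y_J\ \text{ a.s.},\qquad\{K_i^{D^J}=i\}=G_{i,J}.$$

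Let $e_s(n)=n^s$. Lemma 1 gives uniform integrability, so

$$A_i^{D^J}e_s(n)\sim\Lambda_{i,J}(s)\,n^{\sigma^Js},\qquad\Lambda_{i,J}(s):=\mathbb E[e^{sY_J};G_{i,J}]=\prod_{j<J}m_i(\sigma^js).\tag{23}$$

By (3) and commutation,

$$A_i^RA_i^{D^J}e_s=A_i^{D^J}A_i^Re_s\le A_i^{D^J}v,\tag{24}$$

with equality for $i=1$. Fix $y\in\mathbb R$ and $J\ge1$. Evaluate (24) at $n_k=\lceil\exp(\sigma^{-J}(w_k+y))\rceil$ and multiply by $e^{-s\ell(w_k)}$.

The right side becomes $\mathbb E[V_k(\log K_{n_k}^{D^J}-w_k);G_{i,J}]$. This converges to $\mathbb E[V(y+Y_J);G_{i,J}]$, since the $V_k$ are monotone, $Y_J$ has a density, and Lemma 1 again gives uniform integrability.

For the left side, note that $\ell(w_k)\to\infty$ and that $\sigma^J\ell(\log n_k)=\ell(w_k)+cy+o(1)$. By (21) and (23), the left side equals

$$\Lambda_{i,J}(s)\,e^{scy}\,\mathbb E[e^{\sigma^JsU_{n_k}};\ K_i^R=i]+o(1).$$

The last expectation differs from $p_i^t$ by at most $\sigma^J\sup_n\mathbb E[s|U_n|e^{sU_n^+}]$, which is $O(\sigma^J)$. We conclude that

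$$\mathbb EV(y+Y_J)=\Lambda_{1,J}(s)\,e^{scy}\,(1+O(\sigma^J)),\tag{25}$$

$$\mathbb E[V(y+Y_J);G_{i,J}]\ge\Lambda_{i,J}(s)\,e^{scy}\,(p_i^t-O(\sigma^J)).\tag{26}$$

*Step 3. Identification of $V$.* Since $\mathbb E|\log S|<\infty$, $Y_J$ converges a.s. to a variable $Y$, which has a density. Since $m_1(\sigma^j\zeta)=1+O(\sigma^j)$, every positive exponential moment of $Y_J$ is bounded in $J$. Hence

$$\Lambda(\zeta):=\mathbb Ee^{\zeta Y}=\prod_{j\ge0}m_1(\sigma^j\zeta),\qquad\operatorname{Re}\zeta\ge0.$$

By (4), this product has no zeros. Letting $J\to\infty$ in (25), we get

$$\mathbb E[W(y+Y)\,e^{scY}]=\Lambda(s)\qquad\text{for all }y.$$

The measure $e^{scu}\,\mathbb P\{Y\in du\}$ has an integrable density. Its Fourier transform is given by the values of $\Lambda$ on the line $\operatorname{Re}\zeta=sc$. So Lemma A3, applied to $W-\Lambda(s)/\Lambda(sc)$, shows that $W=\Lambda(s)/\Lambda(sc)$ almost everywhere. Now (26) reads

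$$\frac{\Lambda_{i,J}(sc)}{\Lambda(sc)}\ge\frac{\Lambda_{i,J}(s)}{\Lambda(s)}\,(p_i^t-O(\sigma^J)).$$

Divide by $p_i^J$ and let $J\to\infty$. This gives $\Phi_i(cs)\ge p_i^t\Phi_i(s)$. Since $c\le\sigma^t+\varepsilon$ and $\varepsilon$ is arbitrary, monotonicity and continuity of $\Phi_i$ complete the proof. $\square$

### 5.4. Proofs of the Main Results

**Proof of Theorem 1.** Integer powers of $D$ are EPPFs. Conversely, suppose that $D^t$ is an EPPF, with $t>0$.

Let $\sigma=0$. Since $\widehat D$ is invertible, the EPPF $R'$ of Proposition 6 is $D^{t-1}$. From $R'(\mathbf 0_2)=p^{t-1}\le1$ we get $t\ge1$. Repeating the argument as long as the exponent is positive shows that $t$ is an integer.

Let $\sigma>0$. Since $g_i(s)=1+O(1/|s|)$ at infinity, the product

$$\Theta_i(s)=\prod_{j\ge0}\frac{g_i(\sigma^js)}{p_i}\ \prod_{j\ge1}g_i(\sigma^{-j}s)$$

defines a meromorphic function on $\mathbb C\setminus\{0\}$. For $s>0$, it equals $\lim_kp_i^k\Phi_i(\sigma^{-k}s)$. Therefore $\Theta_i(\sigma s)=p_i\Theta_i(s)$, while Proposition 7 gives $\Theta_i(\sigma^ts)\ge p_i^t\Theta_i(s)$ for $s>0$.

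In other words, the continuous function $\chi(u)=p_i^{-u}\Theta_i(\sigma^u)$ has period $1$ and satisfies $\chi(u+t)\ge\chi(u)$. The two sides have the same integral over a period, so they are equal. By analytic continuation,

$$\Theta_i(\sigma^ts)=p_i^t\,\Theta_i(s)\qquad\text{on }\mathbb C\setminus\{0\},\text{ for all }i\ge2.\tag{27}$$

Now use the hypothesis $\theta\ne0$. The ratio $(\theta+\sigma l)/(\theta+l)$ differs from $\sigma$ and tends to $\sigma$ as $l\to\infty$. So we can fix $l\geq2$ for which it is not an integer power of $\sigma$. Up to normalizing constants, $\Theta_{l+1}/\Theta_l$ is the product of the factors

$$\frac{\theta+\sigma l+\sigma^js}{\theta+l+\sigma^js},\qquad j\in\mathbb Z.$$

By the choice of $l$, no zero is cancelled by a pole. The zero set of $\Theta_{l+1}/\Theta_l$ is thus exactly $\{-(\theta+\sigma l)\sigma^j:j\in\mathbb Z\}$. By (27), this set is invariant under multiplication by $\sigma^t$. Hence $t$ is an integer. $\square$

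**Proof of Corollary 1.** If $R^d=D^m$, then $R$ commutes with $D^m$. For each sample size, $\widehat D$ is a polynomial in $\widehat D^m$, because the numbers $p_k^m$ are distinct. So $R$ commutes with $D$. Moreover, $R(\mathbf 0_k)^d=p_k^m$. By (8), $R=D^{m/d}$, and Theorem 1 shows that $d$ divides $m$. The converse is immediate. $\square$

**Proof of Theorem 2.** If $\theta\ne0$, then $\mathcal T=\{0,1,2,\dots,\infty\}$ by Theorem 1. If $\theta=0$, then $D^t=D_{\sigma^t,0}$ for $0<t<\infty$, so $\mathcal T=[0,\infty]$. Apply Proposition 4. $\square$

## 6. Conclusions and Discussion

For Pitman–Yor levels with $0\le\sigma<1$ and $\theta\neq0$, the product formula of [4] admits neither of the improvements considered in the Introduction. Its extension to a non-integer depth always assigns a negative value to some partition. A Pitman–Yor level can be exchanged only with a hierarchy made of a random number of copies of itself.

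It follows that no $D^m$ with $m\geq1$ and $\theta\ne0$ is a marginal of a time-homogeneous exchangeable coalescent started from singletons, since such a marginal has roots of every order. Theorem 1 is stronger than this, as it excludes each non-integer depth separately, including the large depths that are admissible on a given finite sample.

Our proofs do not bound the sample size at which $D^t$ first takes a negative value. They also use the explicit form of the Pitman–Yor EPPF, so they leave open which other Gibbs-type EPPFs have roots.

## Appendix A

**Lemma A1.** *Let $Q$ and $R$ be EPPFs, and assume that $K_n^Q\to\infty$ in probability. For every integer $M\ge2$, there is $N\ge M$ such that $M$ is a median of $K_N^Q$. For this $N$ and every monotone $g\ge0$,*

$$\mathbb Eg(K_M^R)\le2\,\mathbb Eg(K_N^{QR}).$$

**Proof.** Let $N$ be minimal with $\mathbb P\{K_N^Q\ge M\}\ge1/2$. Since $K_N^Q\le K_{N-1}^Q+1$, we also have $\mathbb P\{K_N^Q\le M\}\ge1/2$. The function $k\mapsto\mathbb Eg(K_k^R)$ is non-negative and monotone. So, on one of these two events, its value at $K_N^Q$ is at least its value at $M$. $\square$

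**Lemma A2.** *For any exchangeable partition and any $B\ge4$, $\ \mathbb P\{K_{2n}>BK_n\}\le4/B$.*

**Proof.** By exchangeability, we may replace $K_n$ by the number of blocks of $\Pi_{2n}$ that meet an independent uniform $n$-subset of $[2n]$. Given $K_{2n}=k$, the number of block minima in this subset is hypergeometric, with mean $k/2$ and variance at most $k/4$. It is below $k/4$ with probability at most $4/k$. The event in the statement requires this, together with $k>B$. $\square$

The last lemma is Wiener's Tauberian theorem; see Chapter 9 of [18].

**Lemma A3.** *Let $q\in L^1(\mathbb R)$ have a Fourier transform without real zeros. If $W\in L^\infty(\mathbb R)$ and $\int W(y+u)q(u)\,du=0$ for every $y$, then $W=0$ almost everywhere.*
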